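\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\COND}{\mathsf{COND}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Sim}{\mathsf{Sim}}

\title{The exact asymptotic cost of comparing two distributions\\ with conditional samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Ron and Servedio showed that $\tilde O(\log^5N/\eps^4)$ conditional samples suffice to test whether two unknown distributions $D_1,D_2$ over $[N]$ are equal or $\eps$-far. For fixed $\eps$, later work placed the complexity between $\tilde\Omega(\log\log N)$ and $O(\log\log N)$. We determine it up to a factor $1+o(1)$, and do the same for tolerant testing and for distance estimation.

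One principle governs all three problems: \emph{$\log_2\log_2N$ conditional queries are worth exactly one toss of a coin with bias $\dtv(D_1,D_2)$.} For every non-integer $c>0$, the optimal error probability with $c\log_2\log_2N$ queries converges to the optimal error probability with $\lfloor c\rfloor$ tosses. For example, testing equivalence with error probability $1/3$ takes $(7+o(1))\log_2\log_2N$ queries when $\eps=0.1$. It takes $(1+o(1))(\ln\ln N)/\eps$ queries whenever $1/\log\log N\ll\eps\ll1$, and $\Theta(1/\eps^2)$ queries below that range.
\end{abstract}

\section{Introduction}

\subsection{Background: Comparing two unknown distributions}

Given two unknown distributions $D_1,D_2$ over $[N]=\{1,\dots,N\}$, one may ask whether they are equal, whether they are close, or how far apart they are. Independent samples are an expensive way to find out. At constant accuracy, testing equality takes $\Theta(N^{2/3})$ samples \cite{CDVV}, and estimating the variation distance takes $\Theta(N/\log N)$ \cite{VV}.

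\subsection{The conditional sampling model}

Canonne, Ron and Servedio \cite{CRS}, and independently Chakraborty, Fischer, Goldhirsh and Matsliah \cite{CFGM}, proposed letting the algorithm choose the set from which each sample comes.

\begin{definition}
On a query $S\subseteq[N]$ with $D(S)>0$, the oracle $\COND_D$ uses fresh randomness to return $y\in S$ with probability $D(y)/D(S)$. An algorithm may query $\COND_{D_1}$ and $\COND_{D_2}$ adaptively. Its query complexity is the worst-case total number of calls.
\end{definition}

The two papers treat sets of probability zero differently. Our results hold under either convention, because our algorithm never queries such a set and our hard instances have full support.

In this model, testing against a known distribution has a cost independent of $N$ \cite{CRS,FJOPS}, and so does estimating the distance to one \cite{Nar}. The domain size matters when both distributions are unknown. For that case \cite{CRS} gave an equivalence tester with $\tilde O(\log^5N/\eps^4)$ queries. This is the theorem that we sharpen.

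\subsection{Our results}

Logarithms written $\log$ are in base $2$. Throughout, $N\ge4$ and
\[
L=\log\log N .
\]
A \emph{distance task} is one of the following problems about $d=\dtv(D_1,D_2)$.
\begin{itemize}
\item \emph{$(\eps_1,\eps_2)$-testing}, for $0\le\eps_1<\eps_2<1$: accept if $d\le\eps_1$ and reject if $d\ge\eps_2$. Equivalence testing is $(0,\eps)$-testing.
\item \emph{$\eps$-estimation}: output $\hat d\in[0,1]$ with $|\hat d-d|\le\eps$.
\end{itemize}
For a given task, let $\Err(N,q)$ be the infimum of the worst-case error probabilities of $q$-query algorithms. Let $Q(N,\delta)$ be the least query complexity of an algorithm with error probability at most $\delta$.

The same task can be posed for a coin that shows $1$ with unknown probability $d$. Let $R(t)$ be the minimax error probability of randomized rules that see $t$ tosses of this coin.

\begin{theorem}\label{thm:main}
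Fix a distance task.
\begin{enumerate}
\item For every non-integer $c>0$, we have $\lim_{N\to\infty}\Err(N,\lfloor cL\rfloor)=R(\lfloor c\rfloor)$.
\item Fix an integer $t\ge1$ and a number $\delta$ with $R(t)<\delta<R(t-1)$. For all large $N$,
\[
tL-25\,t\log L\ \le\ Q(N,\delta)\ \le\ tL+O(1).
\]
\end{enumerate}
\end{theorem}

So the limiting error is a step function of the query budget. In particular, $0.99L$ queries give vanishing advantage in telling distance $0$ from distance at least $0.99$. With $L+O(1)$ queries the error probability for this problem is below $0.01$.

\medskip\noindent{\bf Testing equivalence.} Here $R(t)$ has a closed form.

\begin{corollary}\label{cor:eq}
Fix $\eps\in(0,1)$ and $\delta\in(0,1/2)$, and let $\tau=\ln\frac{1-\delta}{\delta}\big/\ln\frac1{1-\eps}$. If $\tau$ is not an integer, then equivalence testing has
\[
Q(N,\delta)=\lceil\tau\rceil\log\log N\pm O(\log\log\log N).
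\]
\end{corollary}

If $\tau$ is an integer, our proofs only place the leading constant between $\tau$ and $\tau+1$.

\medskip\noindent{\bf Small distances.} The bounds stay sharp when $\eps$ decreases with $N$.

\begin{theorem}\label{thm:small}
Fix $\delta\in(0,1/2)$, and define $z>0$ by $\Pr[|\mathcal N(0,1)|>z]=\delta$. If $\eps\to0$ and $\eps L\to\infty$, then
\[
Q(N,\delta)=(1+o(1))\cdot
\begin{cases}
\ln\big(\frac{1-\delta}{\delta}\big)\,L/\eps&\text{for equivalence testing,}\\[2pt]
z^2L/(4\eps^2)&\text{for $\eps$-estimation.}
\end{cases}
\]
Moreover, for all $N$ and $\eps$, even $(\eps/2,\eps)$-testing takes only $O(L/\eps+1/\eps^2)$ queries.
\end{theorem}

At $\delta=1/3$ the first expression is $(1+o(1))(\ln\ln N)/\eps$. Uniformity testing already needs $\Omega(1/\eps^2)$ queries \cite{CRS}, so for $\eps=O(1/L)$ equivalence testing has complexity $\Theta(1/\eps^2)$. Table~\ref{tab} compares these results with earlier ones.

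\begin{table}[ht]\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
{\bf Problem}&{\bf Our results (upper and lower)}&{\bf Best earlier upper bound} \cite{AFL}\\\hline
Equivalence, fixed $\eps$&$(\lceil\tau\rceil+o(1))L$&$O(L)$\\\hline
Tolerant testing, fixed $\eps_1,\eps_2$&$(t+o(1))L$&$O(L)$\\\hline
Equivalence, $1/L\ll\eps\ll1$&$(1+o(1))\ln(\frac{1-\delta}\delta)L/\eps$&$(L/\eps+\eps^{-5})\,{\rm polylog}(1/\eps)$\\\hline
Estimation, $1/L\ll\eps\ll1$&$(1+o(1))z^2L/(4\eps^2)$&$(L/\eps^2+\eps^{-7})\,{\rm polylog}(1/\eps)$\\\hline
\end{tabular}
\caption{Query complexity at fixed $\delta$, with $t,\tau,z$ as above. The best earlier lower bound in terms of $N$ is $\tilde\Omega(L)$ \cite{CCK}.}\label{tab}
\end{table}

\subsubsection{A high-level discussion of the proofs}

We prove two simulation theorems. The first (Theorem~\ref{thm:toss}) {\bf turns queries into tosses}. Draw $x\sim D_1$ and a uniform $U\in[0,1]$. The event $D_2(x)<UD_1(x)$ has probability $d$, so it suffices to decide whether it occurred. A binary search finds a density at which a random set competes evenly with $x$. No step of the search needs repeating, because the chance of a misleading answer decays geometrically away from the target. At this density we build two constant-cost experiments whose success probabilities have a ratio \emph{exactly} proportional to the mass of $x$. The density found for $D_1$ also serves for $D_2$, so each toss costs one search.

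The second (Theorem~\ref{thm:lb}) {\bf turns tosses into queries}. The hard instance has many buckets, each with its own hidden size. A toss of the coin decides whether $D_1$ and $D_2$ weigh a bucket differently. This toss has a negligible effect until the algorithm guesses the size of the bucket, and each query gives one bit of information about the sizes. So with somewhat fewer than $(t+1)L$ queries, at most $t$ tosses are ever consulted.

\subsection{The work of Adar, Fischer and Levi, and other related work}

Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh \cite{FJOPS} reduced the cost of equivalence testing to $\tilde O(L/\eps^5)$. The closest work to ours is that of Adar, Fischer and Levi \cite{AFL}. They estimate the mass of a point with $O(L)+{\rm poly}(1/\eps)$ queries and deduce the bounds in Table~\ref{tab}. Binary search over the density of a random set comes from these two papers. Estimating distance through likelihood ratios at sampled points goes back to Canonne and Rubinfeld \cite{CR}. Our algorithmic contributions are the one-query-per-step search and the use of the exact identity in Lemma~\ref{lem:coins}.

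Acharya, Canonne and Kamath \cite{ACK} proved an $\Omega(\sqrt L)$ lower bound for equivalence testing, and Chakraborty, Chakraborty and Kumar \cite{CCK} raised it to $\tilde\Omega(L)$. For mass estimation, \cite{AFL} proves $\Omega(L)$ by a reduction from binary search. We take from \cite{CRS} the use of buckets of rapidly growing sizes, and from \cite{ACK} the idea of hiding their scale. Giving each bucket an independent scale is what makes the costs of separate searches add up.

Without adaptivity the problem is much harder: Kamath \cite{Kam} recently showed that equivalence testing then takes $\tilde\Theta(\log N/\eps^2)$ queries.

\section{Preliminaries}

\subsection{Definitions}

Write $u_+=\max(u,0)$. The total variation distance satisfies
\begin{equation}\label{eq:tv}
\dtv(P,P')=\tfrac12\|P-P'\|_1=\E_{x\sim P}\big(1-P'(x)/P(x)\big)_+ .
\end{equation}
An ordinary sample is a query to $[N]$. In Sections~\ref{sec:proc}--\ref{sec:lb}, all implied constants are absolute.

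\subsection{Useful tools}

We use the inequalities of Hoeffding and Bernstein, and the fact that processing cannot increase variation distance. The laws of $t$ tosses of coins with biases $d$ and $d'$ are within distance $t|d-d'|$. For the estimation bound in Theorem~\ref{thm:small} we also need the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, applied at $d=1/2$.

\begin{fact}\label{fact:lam}
Let $\hat d_t$ be any randomized estimators based on $t$ tosses of a coin with bias $d$. For every $c>0$,
\[
\liminf_{t\to\infty}\ \sup_d\ \Pr\big[\sqrt t\,|\hat d_t-d|>c\big]\ \ge\ \Pr[|\mathcal N(0,1)|>2c].
\]
\end{fact}

\section{Some useful procedures}\label{sec:proc}

Fix a distribution $D$ and a point $x$ with $D(x)>0$. For $\rho\in(0,1]$, let $T_\rho$ contain each point of $[N]\setminus\{x\}$ independently with probability $\rho$. A fresh copy of $T_\rho$ is drawn at every use. Define
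\[
m=\sum_{y\ne x}\frac{D(y)}{D(x)+D(y)},\qquad G=G(x)=(1+m)D(x),\qquad \mu=(1+m)\rho .
\]
Note that $1\le1+m\le N$ and $D(x)/\rho=G/\mu$.

\subsection{The procedure {\sc Witness}}

The procedure {\sc Witness}$_D(x)$ draws $y\sim D$, queries $\{x,y\}$, and succeeds if the answer is $x$. These queries are legal even if $D(x)=0$, and in that case the procedure never succeeds.

\begin{lemma}\label{lem:G}
If $D(x)>0$, then {\sc Witness}$_D(x)$ succeeds with probability $G(x)$. For every $u>0$, we have $\Pr_{x\sim D}[G(x)\le u]\le2u$. Consequently, for $x\sim D$ and $\kappa\in(0,1]$,
\[
\E\,G^{-3/4}=O(1),\qquad \E\min(1/G,1/\kappa)\le1+2\ln(1/\kappa),\qquad \E\,e^{-G/\kappa}\le2\kappa .
\]
\end{lemma}
\begin{proof}
The success probability is $D(x)+\sum_{y\ne x}D(y)D(x)/(D(x)+D(y))=G(x)$. This is at least $F(x)/2$, where $F(x)=D(\{y:D(y)\le D(x)\})$. Considering the heaviest $x$ with $F(x)\le2u$ shows that $\Pr[F(x)\le2u]\le2u$. The three expectations follow by integrating this tail bound.
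\end{proof}

\subsection{The procedures {\sc Plant} and {\sc Escape}}

Let $p$ be the probability that a query to $\{x\}\cup T_\rho$ returns a point other than $x$.
\begin{itemize}
\item {\sc Plant}$_D(x,\rho)$ draws $y\sim D$. If $y=x$, it succeeds. Otherwise it queries $\{x,y\}\cup T_\rho$ and succeeds if the answer is $x$. Let $\alpha$ be its success probability.
\item {\sc Escape}$_D(x,\rho)$ flips a fair coin. On heads it succeeds with probability $\rho$. On tails it queries $\{x\}\cup T_\rho$ and succeeds if the answer is not $x$. Its success probability is $\beta=(\rho+p)/2$.
\end{itemize}
The first identity below is a size-biasing argument, in the spirit of Mecke's formula for Poisson processes.

\begin{lemma}\label{lem:coins}
We have $\alpha/\beta=2D(x)/\rho$. Furthermore,
\[
p\le\mu,\qquad 1-p\le\frac2\mu,\qquad \beta\ge\frac{\mu}{2(2+\mu)},\qquad \alpha\ge\frac{G}{2+\mu}.
\]
\end{lemma}
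\begin{proof}
Conditioned on containing $y$, the set $T_\rho$ is distributed as $T_\rho\cup\{y\}$. Hence
\[
p=\rho\sum_{y\ne x}\E\frac{D(y)}{D(\{x,y\}\cup T_\rho)},\qquad
\alpha=D(x)+\sum_{y\ne x}D(y)\,\E\frac{D(x)}{D(\{x,y\}\cup T_\rho)} .
\]
So $\alpha=D(x)(1+p/\rho)$, which is the identity.

Let $v_y=D(y)/(D(x)+D(y))\le1$ and $V=\sum_{y\in T_\rho}v_y$, so that $\E V=\rho m$. Since $V\le D(T_\rho)/D(x)$, and $D(y)\le D(T_\rho)$ for $y\in T_\rho$,
\[
\frac V{1+V}\le\frac{D(T_\rho)}{D(x)+D(T_\rho)}\le V .
\]
The middle term has mean $p$, so $p\le\rho m\le\mu$. By Jensen's inequality,
\[
p\ge\sum_{y\ne x}\rho v_y\,\E\Big[\frac1{1+V}\,\Big|\,y\in T_\rho\Big]\ge\frac{\rho m}{2+\rho m}.
\]
This gives $1-p\le2/(2+\rho m)\le2/\mu$ and $\rho+p\ge\mu/(2+\mu)$. Finally, $\alpha=(G/\mu)(\rho+p)$.
\end{proof}

\subsection{The procedure {\sc Find-Density}}

\begin{algo}[{\sc Find-Density}$_D(x)$]\leavevmode
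\begin{enumerate}
\item Set $\mathit{lo}=0$ and $\mathit{hi}=\lceil\log N\rceil$.
\item While $\mathit{lo}<\mathit{hi}$: let $j=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$ and query $\{x\}\cup T_{2^{-j}}$ once. If the answer is $x$, set $\mathit{hi}=j$. Otherwise set $\mathit{lo}=j+1$.
\item Return $\rho=2^{-\mathit{lo}}$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:search}
{\sc Find-Density} makes at most $L+3$ queries. For every $x$ with $D(x)>0$, its output satisfies $\E(\mu+1/\mu)^{3/4}=O(1)$.
\end{lemma}
\begin{proof}
The number of queries is at most $\lceil\log(\lceil\log N\rceil+1)\rceil\le L+3$. Each index is tried at most once, so we may draw an answer for every index in advance.

Let $\mu_j=2^{-j}(1+m)$. To end at $j<\lceil\log N\rceil$, the search needs the answer $x$ at index $j$. By Lemma~\ref{lem:coins} this has probability at most $2/\mu_j$. To end at $j>0$, it needs an answer other than $x$ at index $j-1$, which has probability at most $2\mu_j$. Both bounds hold trivially at the excluded endpoints, since $\mu_{\lceil\log N\rceil}\le1\le\mu_0$. Thus the expectation is at most
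\[
\sum_j2\min(\mu_j,1/\mu_j)\,(\mu_j+1/\mu_j)^{3/4},
\]
and this is bounded by two convergent geometric series.
\end{proof}

\section{An $(L+O(1/\kappa))$-query algorithm for tossing the coin}

In this section we prove the first simulation theorem.

\begin{theorem}\label{thm:toss}
For every $\kappa\in(0,1)$ there is an algorithm that outputs a bit whose mean is within $\kappa$ of $\dtv(D_1,D_2)$. It makes at most $L+4$ initial queries, followed by $O(1/\kappa)$ further queries in expectation.

Consequently, for every $t\ge1$ and $\eta\in(0,1)$, a sequence of $t$ tosses of a coin with bias $\dtv(D_1,D_2)$ can be simulated to within variation distance $\eta$ using $tL+O(t^2/\eta^2)$ queries in the worst case.
\end{theorem}

\noindent{\bf Intuition.} Let $r=D_2(x)/D_1(x)$. Lemma~\ref{lem:coins} provides two events whose probabilities are in the ratio $r:U$. Deciding which is likelier takes roughly $1/(U-r)^2$ trials. Since $U$ is uniform, this number exceeds $s$ with probability about $1/\sqrt s$. Giving up after $1/\kappa^2$ trials therefore costs $O(\kappa)$ in error and leaves an expected cost of $O(1/\kappa)$. To avoid a logarithmic loss, we demand less confidence as the deadline approaches, as in Lai's sequential tests \cite{Lai}.

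\medskip
It suffices to achieve error $O(\kappa)$ when $1/\kappa\ge2$ is a power of two. Let $s^*=1/\kappa^2$ and $\ell_s=2\ln(2s^*/s)$.

\begin{algo}[{\sc Toss}]\leavevmode
\begin{enumerate}
\item Draw $x\sim D_1$ and a uniform $U\in[0,1]$. Let $\rho$ be the output of {\sc Find-Density}$_{D_1}(x)$.
\item Run {\sc Witness}$_{D_2}(x)$ a total of $1/\kappa$ times. If it never succeeds, output $1$ and stop.
\item Generate independent variables $\xi_1,\xi_2,\dots\in\{-1,0,1\}$ as Step 4 needs them. For each one, flip a fair coin.
\begin{itemize}
\item On heads, the value is $+1$ if {\sc Plant}$_{D_2}(x,\rho)$ and {\sc Escape}$_{D_1}(x,\rho)$ both succeed.
\item On tails, the value is $-1$ if {\sc Plant}$_{D_1}(x,\rho)$ and {\sc Escape}$_{D_2}(x,\rho)$ both succeed and an independent coin of bias $U$ shows $1$.
\end{itemize}
In all other cases the value is $0$.
\item For $s=1,2,4,\dots,s^*$, compute $X_s=\sum_{k\le s}\xi_k$ and $n_s=\sum_{k\le s}|\xi_k|$. At the first $s$ with $X_s^2>2\ell_sn_s$, stop, and output $1$ if $X_s<0$ and $0$ otherwise. If there is no such $s$, output $1$.
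\end{enumerate}
\end{algo}

Let $I$ be the indicator that Step 2 is passed. If $I=1$ then $D_2(x)>0$, so all queries are legal. Given $x$, the variables $\rho$, $I$ and $U$ are independent.

A subscript $i$ on $G,\mu,\alpha,\beta$ refers to $D_i$. When $I=1$, each $\xi_k$ equals $+1$ with probability $a/2$ and $-1$ with probability $b/2$, where
\[
a=\alpha_2\beta_1,\qquad b=U\alpha_1\beta_2,\qquad a/b=r/U .
\]
The last equality is Lemma~\ref{lem:coins}. The difficulty of finding the sign of $a-b$ is measured by $\sigma=(a+b)/(a-b)^2$. We first bound its tail.

\begin{lemma}\label{lem:tail}
For all $s>0$, we have $\Pr[I=1,\ \sigma\ge s]=O(\psi(s))$, where $\psi(s)=s^{-1/2}+s^{-3/4}\ln(1/\kappa)$.
\end{lemma}
\begin{proof}
Assume $I=1$, and put $W=(\mu_1+1/\mu_1)(1/G_1+r/G_2)$. From $D_i(x)/\rho=G_i/\mu_i$ we get $1/\mu_2=rG_1/(\mu_1G_2)$. So Lemma~\ref{lem:coins} gives
\[
\frac Ub\le\frac{2+\mu_1}{G_1}\cdot2\Big(1+\frac2{\mu_2}\Big)
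=2(2+\mu_1)\Big(\frac1{G_1}+\frac{2r}{\mu_1G_2}\Big)=O(W).
\]
Therefore
\[
\sigma=\frac Ub\cdot\frac{U+r}{(U-r)^2}=O\Big(W\,\frac{U+r}{(U-r)^2}\Big).
\]
We consider two cases. In both we use the inequality $\E_{x\sim D_1}[rf(x)]\le\E_{x\sim D_2}f(x)$ for $f\ge0$.

\smallskip\noindent{\bf Case 1: $r/2\le U\le2r$.} Here $r\le2$, and $\sigma\ge s$ forces $|U-r|=O(\sqrt{Wr/s})$. Integrating over $U$, and then over $\rho$ with Lemma~\ref{lem:search}, bounds the contribution of this case by
\[
O(s^{-1/2})\cdot\big(\E_{D_1}G_1^{-1/2}+\E_{D_2}G_2^{-1/2}\big).
\]
This is $O(s^{-1/2})$ by Lemma~\ref{lem:G}.

\smallskip\noindent{\bf Case 2: $U\notin[r/2,2r]$.} Here $(U+r)/(U-r)^2\le6/U$, so $\sigma=O(W/U)$. Since $\Pr[I=1\mid x]\le\min(1,G_2/\kappa)$, Lemma~\ref{lem:G} gives
\[
\E[Ir/G_2]\le\E_{D_2}\min(1/G_2,1/\kappa)=O(\ln(1/\kappa)).
\]
Using $\E U^{-3/4}=4$, Lemma~\ref{lem:search} and Jensen's inequality, we obtain
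\[
\E\big[I(W/U)^{3/4}\big]=O\big(\E G_1^{-3/4}+(\E[Ir/G_2])^{3/4}\big)=O(\ln(1/\kappa)).
\]
By Markov's inequality this case contributes $O(s^{-3/4}\ln(1/\kappa))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toss}]
Condition on $x,\rho,U$ and on $I=1$. Bernstein's inequality gives an absolute constant $c>0$ such that each of the events
\[
\big|X_s-s(a-b)/2\big|>s|a-b|/4,\qquad n_s>s(a+b)
\]
has probability at most $2e^{-cs/\sigma}$. For the second event we used $a+b\ge1/\sigma$. If neither occurs, then $X_s$ has the sign of $a-b$ and $X_s^2/n_s\ge s/(16\sigma)$. In that case the stopping rule is met unless $\sigma\ge s/(32\ell_s)$.

Now remove the conditioning. For any constant $c'>0$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:laplace}
\E\big[Ie^{-c's/\sigma}\big]=\int_0^\infty e^{-v}\Pr[I=1,\ \sigma\ge c's/v]\,dv=O(\psi(s)).
\end{equation}
Together with Lemma~\ref{lem:tail} at $s/(32\ell_s)$, this shows that
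\begin{equation}\label{eq:run}
\Pr[\text{Step 4 examines $s$ and does not stop}]=O(\ell_s\psi(s)).
\end{equation}
Writing $s=s^*2^{-j}$ and summing over $j$, we also have
\begin{equation}\label{eq:sum}
\sum_{s=1,2,4,\dots,s^*}s\,\ell_s\psi(s)=O\big(\kappa^{-1}+\kappa^{-1/2}\ln(1/\kappa)\big)=O(1/\kappa).
\end{equation}

\noindent{\bf Query complexity.} Step 1 makes at most $L+4$ queries, and Step 2 makes $2/\kappa$. Each $\xi_k$ costs at most three. By \eqref{eq:run} and \eqref{eq:sum}, the expected number of variables generated is $O(1/\kappa)$.

\smallskip\noindent{\bf Correctness.} By \eqref{eq:tv}, the indicator of $U>r$ has mean $\dtv(D_1,D_2)$. The output can differ from this indicator in three ways.
\begin{enumerate}
\item Step 2 outputs $1$ although $U\le r$. Since $D_1(x)\min(1,r)\le D_2(x)$, this has probability at most $\E_{D_2}e^{-G_2/\kappa}\le2\kappa$.
\item Step 4 never meets its stopping rule. By \eqref{eq:run}, this has probability $O(\psi(s^*))=O(\kappa)$.
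\item Step 4 stops at some $s$ with the wrong sign. Given $x,\rho,U$ and $n_s$, the variable $X_s$ is a sum of $n_s$ independent signs biased in the right direction. So by Hoeffding's inequality, this event has conditional probability at most $e^{-\ell_s}=(s/2s^*)^2$. Given $x,\rho,U$, its probability is also at most $2e^{-cs/\sigma}$. Taking the geometric mean of the two bounds and applying \eqref{eq:laplace} gives $O(s\psi(s)/s^*)$. By \eqref{eq:sum}, the sum over $s$ is $O(\kappa)$.
\end{enumerate}

For the last assertion of the theorem, run $t$ independent copies with error $\eta/(2t)$ each. Their further queries number $O(t^2/\eta)$ in expectation. By Markov's inequality, cutting these off at $O(t^2/\eta^2)$ affects the outcome with probability at most $\eta/2$.
\end{proof}

\section{A matching lower bound for adaptive algorithms}\label{sec:lb}

In this section we prove the converse simulation.

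\begin{theorem}\label{thm:lb}
Let $q\ge1$, $t\ge0$ and $K\ge12q$ be integers with
\begin{equation}\label{eq:hyp}
q\le(t+1)(L-6\log K).
\end{equation}
There are distributions $\mathcal P_d$, for $d\in[0,1]$, over pairs $(D_1,D_2)$ with full support, such that the following hold.
\begin{enumerate}
\item Under $\mathcal P_d$, we have $|\dtv(D_1,D_2)-d|=O(1/K)$ with probability $1-O(1/K)$. Under $\mathcal P_0$, we always have $D_1=D_2$.
\item For every $q$-query algorithm $A$ there is a randomized function $\Sim$ of $t$ bits with the following property. For every $d$, the output of $A$ on a pair drawn from $\mathcal P_d$ is within variation distance $O(q/K)$ of the output of $\Sim$ on $t$ tosses of a coin with bias $d$.
\end{enumerate}
\end{theorem}

\subsection{The distributions $\mathcal P_d$}

Let $M=K^3$ and $H=\lfloor(\log N)/(2M+2)\rfloor$. By \eqref{eq:hyp}, $\log N\ge K^6$, and so $H\ge(\log N)/(3K^3)\ge K^3/3$. Independently for each \emph{level} $j\in[M]$, draw the following.
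\begin{itemize}
\item A \emph{scale} $\theta_j$, uniform in $\{2jH+1,\dots,2jH+H\}$.
\item A \emph{bucket} $B_j\subseteq[N]$, containing each point independently with probability $2^{\theta_j}/N$.
\item Independently of these, a \emph{mass} $c_{1j}$ uniform in $\{1,1/K\}$, and an independent \emph{flag} $f_j\in\{0,1\}$ with mean $d$. If $f_j=0$, let $c_{2j}=c_{1j}$. Otherwise let $c_{2j}$ be the other element of $\{1,1/K\}$.
\end{itemize}
Each mass has mean $\bar c=(1+1/K)/2$, and each mass on its own is independent of the flag. For $i=1,2$, let $D_i$ be proportional to
\[
w_i(y)=\frac{K^2}N+\sum_{j:\,y\in B_j}c_{ij}2^{-\theta_j}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:lb}, part 1]
If $d=0$, all flags vanish and $w_1=w_2$. In general, let $u_j=|B_j|2^{-\theta_j}$. These variables are independent, with mean $1$ and second moment at most $2$. By Chebyshev's inequality, with probability $1-O(1/K)$,
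\[
w_i([N])=K^2+\sum_jc_{ij}u_j=\frac M2\pm O\Big(\frac MK\Big)\quad(i=1,2),\qquad
\sum_jf_ju_j=dM\pm O\Big(\frac MK\Big).
\]
The norm $\|w_1-w_2\|_1$ differs from $(1-1/K)\sum_jf_ju_j$ by at most $\sum_j2^{-\theta_j}|B_j\cap\bigcup_{k\ne j}B_k|$. This error has expectation at most $M2^{1-H}$, because $\sum_k2^{\theta_k}/N\le2^{1-H}$. So it is at most $M/K$ with probability $1-O(1/K)$. Normalizing the weights gives $\dtv(D_1,D_2)=d\pm O(1/K)$.
\end{proof}

\noindent{\bf Intuition for part 2.} A set chosen without knowledge of the buckets meets the large ones in about the expected proportion and misses the small ones. One bucket may be borderline, but the background term $K^2/N$ drowns it out. Thus the unexplored part of a query has a predictable weight, and the algorithm can only weigh it against the heaviest known point in the query. We make these two statements precise in turn. We may assume that $A$ makes exactly $q$ queries, all nonempty.

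\subsection{Extended transcripts and an on-the-fly oracle}

View $w_i$ as made of \emph{atoms}. Each point $y$ carries a background atom $(y,0)$ of weight $K^2/N$. It also carries an atom $(y,j)$ of weight $c_{ij}2^{-\theta_j}$ for every bucket $B_j$ that contains it. The \emph{real oracle} answers a query $S$ to $D_i$ by choosing an atom in $S$ with probability proportional to its weight, and showing its point to $A$. The \emph{extended transcript} lists the chosen atoms, together with the parameters $(\theta_j,c_{1j},c_{2j})$ of each level $j\ge1$ that appears.

For nonempty $S$, define
\[
J(S)=\{j\in[M]:2^{2jH}\ge N/|S|\},\qquad \phi(S)=\frac{|S|}N\big(K^2+\bar c\,|J(S)|\big).
\]
The \emph{on-the-fly oracle} has no buckets. It keeps a list of \emph{discovered} atoms, which is initially empty and never includes background atoms. On a query $S$ to $D_i$, let $Z$ be $\phi(S)$ plus the total weight of the discovered atoms in $S$. Each such atom is chosen with probability equal to its weight divided by $Z$. With the remaining probability $\phi(S)/Z$, the oracle makes a \emph{fresh draw}:
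\begin{enumerate}
\item Choose $y$ uniformly in $S$. Independently choose $j\in\{0\}\cup J(S)$, giving $0$ relative weight $K^2$ and every other value relative weight $\bar c$. The chosen atom is $(y,j)$.
\item If $j\ge1$ and level $j$ has appeared before, abort.
\item If $j\ge1$ is new, add $(y,j)$ to the list. Draw $\theta_j$ and $f_j$ as in $\mathcal P_d$. Independently let $c_{ij}=1$ with probability $K/(K+1)$, and $c_{ij}=1/K$ otherwise. The flag determines the other mass.
\end{enumerate}
Step 3 draws the parameters from their law under $\mathcal P_d$, reweighted by the factor $c_{ij}/\bar c$.

\begin{lemma}\label{lem:fly}
The extended transcripts of $A$ under the two oracles are within variation distance $O(q/K)$.
\end{lemma}
\begin{proof}
We bound the ratio of transcript probabilities from one side, as in Patarin's H-coefficient method \cite{Pat}. Fix the coins of $A$. Let $\mathcal T$ be a possible on-the-fly transcript with no abort. Suppose that its $k$th query is $S_k$, made to $D_{i_k}$, with normalizer $Z_k$. Write $W_k=w_{i_k}(S_k)$ for the real weight of this query.

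\smallskip\noindent{\bf The likelihood ratio.} Consider a step of $\mathcal T$ that discovers $(y,j)$, with parameters that have probability $\pi$ under $\mathcal P_d$. Its on-the-fly probability is
\[
\frac{\bar c}{NZ_k}\cdot\pi\,\frac{c_{i_kj}}{\bar c}
=\Big(\pi\,\frac{2^{\theta_j}}N\Big)\cdot\frac{c_{i_kj}2^{-\theta_j}}{Z_k}.
\]
The first factor on the right is the real probability that level $j$ has these parameters and that $y\in B_j$. The second is the weight of the chosen atom divided by $Z_k$. Every other step has only a factor of the second kind. The discovered levels are distinct, and therefore
\begin{equation}\label{eq:ratio}
\frac{\Pr_{\rm real}[\mathcal T]}{\Pr_{\rm fly}[\mathcal T]}=\E\prod_{k=1}^q\frac{Z_k}{W_k}.
\end{equation}
The expectation is over $\mathcal P_d$, conditioned only on the parameters of the discovered levels and on the presence of the discovered atoms. Fix the remaining scales as well. All other bucket memberships are then independent of each other and of the remaining masses.

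\smallskip\noindent{\bf Undiscovered atoms.} Let $j_k$ be the largest level outside $J(S_k)$, if there is one. Let $\mathcal E$ be the event that no $S_k$ contains an undiscovered atom of a level $1\le j<j_k$. Since $2^{2j_kH}<N/|S_k|$, the expected number of these atoms in $S_k$ is at most
\[
\frac{|S_k|}N\sum_{j<j_k}2^{\theta_j}\le\frac{|S_k|}N\,2^{(2j_k-1)H+1}\le2^{1-H}.
\]
Thus $\Pr[\mathcal E]\ge1-q2^{1-H}$.

Conditioning on $\mathcal E$ only sets certain independent membership indicators to zero. Given $\mathcal E$, the undiscovered atoms of one level have expected weight in $S_k$ at most $|S_k|/N$. The bound improves to $\bar c|S_k|/N$ if the level is not among the at most $q$ discovered ones. Only the levels in $J(S_k)\cup\{j_k\}$ contribute.

Let $\Delta_k$ be the total weight, for $D_{i_k}$, of the atoms in $S_k$ that $\mathcal T$ discovers at step $k$ or later. Background atoms and atoms discovered earlier contribute equally to $W_k$ and $Z_k$. Hence
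\[
\E[W_k-Z_k\mid\mathcal E]\le\Delta_k+(q+1)|S_k|/N .
\]
We have $Z_k\ge K^2|S_k|/N$, and
\[
\prod_k\frac{Z_k}{W_k}\ge1-\sum_k\ln\frac{W_k}{Z_k}\ge1-\sum_k\frac{W_k-Z_k}{Z_k}.
\]
It follows that the ratio \eqref{eq:ratio} is at least
\begin{equation}\label{eq:low}
1-q2^{1-H}-\frac{q(q+1)}{K^2}-\frac1{K^2}\sum_k\frac{N\Delta_k}{|S_k|}.
\end{equation}

\noindent{\bf Averaging over transcripts.} Now let the on-the-fly oracle generate $\mathcal T$. Take $k'\ge k$ and condition on the history before step $k'$, which determines $S_k$ and $S_{k'}$. An atom discovered at step $k'$ has weight at most $|S_{k'}|/N$, by the definition of $J(S_{k'})$. It lies in $S_k$ with probability at most $|S_k|/|S_{k'}|$. Summing over $k'$ gives $\E[N\Delta_k/|S_k|]\le q$.

Each step aborts with probability at most $q/K^2$. By \eqref{eq:tv} and \eqref{eq:low}, the variation distance is at most $q2^{1-H}+O(q^2/K^2)=O(q/K)$.
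\end{proof}

\subsection{Simulating the oracle with $t$ tosses}

We modify the on-the-fly oracle into a \emph{rounded oracle}. On a query $S$ to $D_i$ that contains no discovered atom, it makes a fresh draw. Otherwise let $(y,j)$ be the discovered atom in $S$ of smallest level. There are three cases.
\begin{enumerate}
\item[(a)] If $2^{-\theta_j}\ge K^2\phi(S)$, choose $(y,j)$.
\item[(b)] If $2^{-\theta_j}\le\phi(S)/K$, make a fresh draw.
\item[(c)] Otherwise choose $(y,j)$ with probability $c_{ij}2^{-\theta_j}/(c_{ij}2^{-\theta_j}+\phi(S))$, and make a fresh draw with the remaining probability.
\end{enumerate}
Level $j$ is \emph{located} at the first query for which case (c) applies to it.

\begin{lemma}\label{lem:round}
The extended transcripts of $A$ under the on-the-fly oracle and the rounded oracle are within variation distance $2q/K$.
\end{lemma}
\begin{proof}
The atom $(y,j)$ has weight at least $2^{-\theta_j}/K$. The other discovered atoms in $S$ have distinct larger levels, so their total weight is at most $2^{-\theta_j-H}$. Ignoring them changes the law of the answer by at most $K2^{-H}\le1/K$. In cases (a) and (b), the outcome that we then suppress has probability at most $1/K$. Couple the two runs one query at a time.
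\end{proof}

A flag has no effect on the rounded oracle's answers until its level is located. The flags are independent of all its other random choices, so each may be drawn at that moment. We define $\Sim$ to run $A$ against the rounded oracle, using its $k$th input bit as the flag of the $k$th located level. If the oracle aborts or a $(t+1)$st level is located, $\Sim$ gives a fixed default output. Otherwise it gives the output of $A$. This definition does not involve $d$.

\begin{lemma}\label{lem:code}
On every input, $\Sim$ locates $t+1$ levels with probability at most $1/K$.
\end{lemma}
\begin{proof}
Draw $\theta=(\theta_1,\dots,\theta_M)$ in advance. Fix all the other randomness: the coins of $A$, and a separate seed for each random choice at each step. To a value of $\theta$ for which $t+1$ levels are located, assign a code with three parts.
\begin{enumerate}
\item One bit for each query, saying whether a fresh draw was made, padded to $q$ bits.
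\item The $t+1$ steps at which levels are located.
\item For each of these steps, the position of $\theta_j$ among the integers allowed by case (c). These integers lie in an interval of length $3\log K$ determined by $S$, so there are at most $4\log K$ of them.
\end{enumerate}
The point and level of a fresh draw do not depend on $\theta$. So the first part determines all the queries, and the points and levels of all discovered atoms. The second part then identifies the $t+1$ distinct located levels, and the third gives their scales.

Each code therefore arises with probability at most $H^{-(t+1)}$. The total probability is at most
\[
2^q\Big(\frac{4q\log K}H\Big)^{t+1}
\le2^q\Big(\frac{12qK^3\log K}{\log N}\Big)^{t+1}
\le2^q\Big(\frac{K^5}{\log N}\Big)^{t+1}\le K^{-(t+1)},
\]
where the last inequality is \eqref{eq:hyp}.
\end{proof}

Lemmas~\ref{lem:fly}, \ref{lem:round} and \ref{lem:code} and the triangle inequality prove part 2 of Theorem~\ref{thm:lb}.\qed

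\section{Testing equality and estimating distance}

We now combine the two simulations. Take $K=\lceil L^4\rceil$, so that $6\log K\le25\log L$ for large $N$.

\begin{lemma}\label{lem:transfer}
Let $N\to\infty$ and $t=O(L^2)$. Suppose that $A$ makes at most $(t+1)(L-25\log L)$ queries and solves a distance task with error probability $\delta$.
\begin{enumerate}
\item For $(\eps_1,\eps_2)$-testing with $\eps_2$ bounded away from $1$, we have $R(t)\le\delta+O(1/L)$.
\item For $\eps$-estimation, some rule estimates any bias to within $\eps+O(L^{-4})$ from $t$ tosses, with error probability at most $\delta+O(1/L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Theorem~\ref{thm:lb} applies with $q/K=O(1/L)$, and the rule is $\Sim$. Part 2 is immediate.

For part 1, let $\gamma=O(1/K)$ be the deviation allowed in part 1 of that theorem. For a bias $d\le\eps_1$ put $d'=\max(0,d-\gamma)$, and for $d\ge\eps_2$ put $d'=\min(1,d+\gamma)$. With probability $1-O(1/K)$, a pair from $\mathcal P_{d'}$ has distance at most $\eps_1$ in the first case and at least $\eps_2$ in the second. Here we use that $D_1=D_2$ when $d'=0$, and that $\gamma\le1-\eps_2$. So on tosses of bias $d'$, the rule $\Sim$ gives the answer required for $d$ with probability at least $1-\delta-O(1/L)$. Replacing $d'$ by $d$ changes this probability by at most $t\gamma=O(1/L)$.
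\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\ge0$. Apply a nearly optimal rule to the tosses produced by Theorem~\ref{thm:toss}. This shows that, for every fixed $\eta>0$, error $R(t)+\eta$ is achievable with $tL+O(1)$ queries.

Conversely, we claim that algorithms with at most $(t+1)(L-25\log L)$ queries have error at least $R(t)-o(1)$. For testing this is Lemma~\ref{lem:transfer}. For estimation, suppose that the error is at most $\delta$ for infinitely many $N$. Each rule given by the lemma consists of $2^t$ probability measures on $[0,1]$, so some subsequence of the rules converges weakly. By the portmanteau theorem, for every $d$ and $\gamma>0$, the limiting rule lands in $[d-\eps-\gamma,d+\eps+\gamma]$ with probability at least $1-\delta$. Letting $\gamma\to0$ gives $R(t)\le\delta$, as claimed.

Part 1 follows from the two bounds with $t=\lfloor c\rfloor$. Part 2 follows from the upper bound for $t$ and the lower bound for $t-1$.
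\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
Suppose that a rule accepts the all-zero sequence with probability $\pi$. Its error is $1-\pi$ at $d=0$ and at least $\pi(1-\eps)^t$ at $d=\eps$. If it rejects all other sequences, then $\pi(1-\eps)^t$ is its largest error over $d\ge\eps$. Balancing the two errors gives
\begin{equation}\label{eq:R}
R(t)=\frac{(1-\eps)^t}{1+(1-\eps)^t}.
\end{equation}
Thus $R(t)<\delta$ for $t>\tau$ and $R(t)>\delta$ for $t<\tau$. Apply part 2 of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $t^*=\ln(\frac{1-\delta}\delta)/\eps$ for equivalence testing, and $t^*=z^2/(4\eps^2)$ for estimation. Then $t^*\to\infty$ and $t^*=O(L^2)$. Fix a small $\gamma>0$.

\smallskip\noindent{\bf Upper bounds.} Generate $t=\lceil(1+\gamma)t^*\rceil$ independent bits by Theorem~\ref{thm:toss}, with $\kappa=\sqrt{\eps/L}$. Since $\eps L\to\infty$, we have $\kappa=o(\eps)$ and $1/\kappa=o(L)$. By Markov's inequality, a cutoff at $(1+\gamma)tL$ queries is reached with probability $o(1)$.

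For testing, $t\kappa\to0$, so the error is at most $R(t)+o(1)$. By \eqref{eq:R}, this tends to a limit below $\delta$.

For estimation, output the average of the bits. Its mean is $d\pm o(\eps)$ and its variance is at most $1/(4t)$. Uniformly in $d$, the error probability is at most $\Pr[|\mathcal N(0,1)|>z\sqrt{1+\gamma}]+o(1)$, which is eventually below $\delta$. This follows from Chebyshev's inequality when the variance of a bit is below a small constant, and from the Berry--Esseen theorem otherwise.

\smallskip\noindent{\bf Lower bounds.} Let $t=\lfloor(1-\gamma)t^*\rfloor$, and suppose that $(t+1)(L-25\log L)$ queries suffice for infinitely many $N$. For testing, \eqref{eq:R} tends to a limit above $\delta$, which contradicts Lemma~\ref{lem:transfer}. For estimation, $\sqrt t\,(\eps+O(L^{-4}))$ tends to $\frac z2\sqrt{1-\gamma}<\frac z2$, so Lemma~\ref{lem:transfer} contradicts Fact~\ref{fact:lam}. As $\gamma$ was arbitrary, both formulas follow.

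\smallskip
Finally, $t=O(1/\eps)$ tosses distinguish $d\le\eps/2$ from $d\ge\eps$ with error $\delta/2$, by Bernstein's inequality. Theorem~\ref{thm:toss} with $\eta=\delta/2$ simulates them with $O(L/\eps+1/\eps^2)$ queries.
\end{proof}

\section{Conclusion}

For testing and estimating the distance between two unknown distributions, conditional queries can be exchanged for coin tosses at the rate of $\log\log N$ to one, in both directions. Several finer questions remain open. Our bounds for fixed parameters differ by an additive $O(\log\log\log N)$, and we do not know whether this term is real. We have not determined the leading constant when $\delta$ equals one of the values $R(t)$. We also do not know the constant in front of $1/\eps^2$ for equivalence testing when $\eps=O(1/\log\log N)$.

\end{document}
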